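\documentclass[final,5p,times,twocolumn,authoryear]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\mean}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\mcl}[1]{\mathcal{#1}}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{assum}{Assumption}
\newtheorem{exmp}{Example}

\begin{document}
\begin{frontmatter}
\title{Limits of Reducing Disturbance Data in the Stochastic Fundamental Lemma for Possibly Unstable Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
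Fundamental lemma, stochastic systems, disturbance estimation, lower bounds, spectral factorization, unstable systems
\end{keyword}

\begin{abstract}
Exact stochastic fundamental lemmas rely on recorded disturbances or on an undisturbed trajectory. We ask how much of this information can be replaced by one arbitrarily long disturbed trajectory and knowledge of the disturbance distribution. Consider all VARX systems with $p$ outputs and lag $\ell$, with no stability or controllability assumption, driven by Gaussian white inputs and by i.i.d.\ disturbances of known nondegenerate Gaussian distribution. We prove that the least number of scalar disturbance measurements permitting consistent prediction lies between $D+1-p(p+1)/2$ and $D+1$, where $D=\ell\lfloor (p-1)^2/4\rfloor$. For controllable systems with $m\geq p/2$ inputs and a persistently exciting input of finite duration, both bounds increase by $\ell mp$. We also construct a bounded class of unstable controllable systems, including arbitrarily weakly actuated ones, on which the worst-case error of every disturbance estimator stays above an explicit constant, whatever the data length.
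\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:Intro}
The fundamental lemma of \citet{willems05} describes the trajectories of a controllable linear system by a Hankel matrix of recorded data. \citet{pan23} extended it to random variable trajectories, at the price of recording the process disturbances. \citet{ou25} removed the disturbances from the Hankel matrices of Vector AutoRegressive models with eXogenous input (VARX). They use instead the known disturbance distribution and an undisturbed trajectory. Such a trajectory is still disturbance information, since it certifies that many disturbance values are zero. If none is available, it is synthesized from estimated disturbances. For unstable systems, these estimates are needed before a stabilizing feedback is known, and \citet{ou25} leave their accuracy as an open question.

Subsequent work gives positive answers under stability-type conditions. \citet{pan26} establish consistency of the least-squares disturbance estimate when the normalized Gram matrix of the regressors converges. \citet{teutsch26} analyze the resulting prediction error when a stabilizing gain is given. In contrast, least squares is known to be inconsistent for autoregressions with an unstable root of geometric multiplicity larger than one, see \citet{nielsen08}, \citet{phillips13}, and \citet{sarkar19}. These negative results concern one estimator. Indeed, \citet{phillips13} give a consistent instrumental variable method for their model. One may thus expect that a long trajectory, a known distribution, and a better estimator make disturbance data unnecessary.

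We show that this is false, and we determine how much disturbance data is needed up to an additive term that does not depend on the lag. For $p$ outputs, $m$ inputs, and lag $\ell$, let
\begin{equation}\label{eq:D}
 h(p)\coloneqq\big\lfloor (p-1)^2/4\big\rfloor,\qquad D\coloneqq \ell\, h(p).
\end{equation}
Suppose that one infinite trajectory with Gaussian white input is observed exactly, and that the i.i.d.\ disturbances have a known zero-mean distribution with a density and finite covariance. Then $D+1$ scalar disturbance measurements suffice to recover every VARX system in the limit (Theorem~\ref{thm:Upper}). For Gaussian disturbances, no method achieves this with fewer than $D+1-p(p+1)/2$ measurements, even if they are chosen adaptively (Theorem~\ref{thm:Lower}). For large $\ell$ and $p$, both numbers are about a quarter of the $\ell p^2$ autoregressive coefficients. The order $\ell p^2$ is necessary as soon as $\ell\geq2$ and $p\geq3$ (Corollary~\ref{cor:Order}).

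The role of controllability depends on the input. If the input is persistently exciting but of finite duration and $m\geq p/2$, both bounds hold for controllable systems after adding $\ell mp$. If white excitation continues forever, controllable systems need no measurement, but the disturbances cannot be estimated uniformly well. Specifically, let $\ell=2$, let $p\geq4$ be even, $m\geq p/2$, and let the disturbances be standard Gaussian. On a bounded class of controllable systems with spectral radius $\rho>1$ and no lower bound on the input gain, every estimator of the $k$-th disturbance has a worst-case mean-square error of at least
\[
 (p-2)\,\frac{\rho^2-1}{\rho^2+1}\,\big(1-\rho^{-2k}\big)
\]
for every finite data length (Theorem~\ref{thm:Estimation}). The estimate zero has error $p$. Hence the question of \citet{ou25} has a negative answer on this class.

We build on three established ideas. The splitting of an unstable autoregression into an exponential and an anticausal part goes back to \citet{anderson59} and underlies the inconsistency results cited above. The reflection of roots by Blaschke matrices is classical, see \citet{lippi94}. So is the correspondence between spectral factors and invariant subspaces \citep{willems71,gohberg82}, whose geometry was studied by \citet{shayman82}. To the best of our knowledge, the impossibility results for a known distribution and the count~\eqref{eq:D} are new.

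Section~\ref{sec:Prelim} formalizes the problem. Section~\ref{sec:Main} proves the upper and lower bounds. Section~\ref{sec:Example} analyzes an explicit example and disturbance estimation, and Section~\ref{sec:Conclusion} concludes.

\subsubsection*{Notation}
Sequences are indexed by $\N=\{0,1,\dots\}$, and $\sigma$ is the shift $(\sigma x)_k=x_{k+1}$. The vector $x_{[i,j]}$ stacks $x_i,\dots,x_j$, and $\bar x_k\coloneqq x_{[k,k+\ell-1]}$ is called a window. A sequence is \emph{tempered} if it grows at most polynomially. Standard white noise is an i.i.d.\ $\mcl N(0,I)$ sequence, and $\delta_{ij}$ is the Kronecker delta. We use standard facts on semialgebraic sets \citep[Chapters~2 and~9]{bochnak98}. In particular, if all fibers of a semialgebraic map have dimension at most $d$, the dimension of its domain exceeds that of its image by at most $d$. Subspaces are identified with their orthogonal projectors.

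\section{Preliminaries}\label{sec:Prelim}
We study VARX systems starting at rest,
\begin{equation}\label{eq:VARX}
 y_{k+\ell}=\hat A\bar y_k+\hat B\bar u_k+v_k,\qquad \bar y_0=0,
\end{equation}
with $y_k,v_k\in\R^p$, $u_k\in\R^m$, and unknown parameter $\theta=[\hat A~\hat B]\in\Theta\coloneqq\R^{p\times\ell(p+m)}$. In the notation of \citet{ou25}, $(p,m,\ell)=(n_y,n_u,T_{\mathrm{ini}})$. In terms of the blocks of $\hat A$ and $\hat B$, let
\[
 P(\lambda)=\lambda^\ell I-\sum_{j=0}^{\ell-1}\hat A_j\lambda^j,\qquad Q(\lambda)=\sum_{j=0}^{\ell-1}\hat B_j\lambda^j.
\]
Then \eqref{eq:VARX} reads $P(\sigma)y=Q(\sigma)u+v$. A second parameter $\theta'$ has polynomials $P'$ and $Q'$. The spectral radius of $\theta$ is the largest modulus of a root of $\det P$. We call $\theta$ controllable if $[P(\lambda)~Q(\lambda)]$ has rank $p$ for all $\lambda\in\C$. In this case, the observer form of~\eqref{eq:VARX} is controllable and observable, as assumed by \citet{ou25}.

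\begin{assum}[Disturbances]\label{ass:Dist}
The $v_k$ are i.i.d.\ with a known distribution that has a Lebesgue density, zero mean, and covariance $I$.
\end{assum}
Any other known positive definite covariance is reduced to $I$ by a change of output coordinates.

\begin{assum}[Inputs]\label{ass:Input}
One of the following holds.
\begin{itemize}[leftmargin=2.2em]
\item[(W)] The input is standard white noise independent of $v$.
\item[(F)] The input is deterministic, $u_k=0$ for all $k\geq T_0$, and its windows span $\R^{\ell m}$.
\end{itemize}
\end{assum}
Case (F) covers any finite experiment that is persistently exciting of order $\ell$ or higher, followed by passive observation. We call the infinite sequence $(u,y)$ the \emph{record}.

\subsection{Stochastic fundamental lemma}
For a horizon $N\geq1$, the lemma of \citet{ou25} propagates polynomial chaos coefficients using Hankel matrices of undisturbed data. Under their rank assumption, the Hankel matrix of depth $\ell+N$ spans the graph of the linear map from initial windows and future inputs to undisturbed future outputs. This map is polynomial in $\theta$, and its first block row contains $\theta$. Therefore, a sequence of such predictors converges to the exact one if and only if the underlying parameters converge to $\theta$. We state our results in terms of $\theta$.

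\subsection{Disturbance data}
A \emph{reading} is a scalar measurement $c^\top v_k$ with $c\in\R^p$. Given the record, it is equivalent to the value $c^\top(\hat A\bar y_k+\hat B\bar u_k)$ of a linear functional of $\theta$. Likewise, each step of a separate undisturbed run from a chosen initial window reveals $p$ linear functionals of $\theta$. The next definition covers both kinds of data.

\begin{defn}[Scheme with $q$ queries]\label{def:Scheme}
A scheme observes the record and an independent random seed. It then queries $q$ real linear functionals of $\theta$ in turn and returns estimates $\hat\theta_T$, $T\in\N$. Each query and each estimate is a Borel function of the record, the seed, and the preceding answers. The scheme is consistent on a class of systems if $\hat\theta_T\to\theta$ in probability for every $\theta$ in the class.
\end{defn}
Our lower bounds apply to all such schemes. Our upper bounds use only readings chosen in advance and estimates computed from finite parts of the record.

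\section{Minimal disturbance data requirements}\label{sec:Main}
The record reveals a spectral density and one exponentially growing solution of $P(\sigma)\eta=0$. We first bound the dimension of the set of systems compatible with these two objects. Then we construct systems for which the record reveals nothing further about $P$.

\subsection{Trajectory decomposition}
Let $\mcl E$ be the complex span of the sequences $(k^j\lambda^kc)_k$ with $j\in\N$, $|\lambda|>1$, and $c\in\C^p$. For a $p\times p$ polynomial matrix $R$ with $\det R\neq0$, let
\[
 \mcl B(R)\coloneqq\{\eta\in\mcl E: R(\sigma)\eta=0\}.
\]
By the Smith form, $\dim\mcl B(R)$ is the number of roots of $\det R$ in $|\lambda|>1$, counted with multiplicity. On a shift-invariant subspace of $\mcl E$ of finite dimension $n$, the Cayley--Hamilton theorem shows that $\|\eta\|_*\coloneqq\max_{k<n}\|\eta_k\|$ is a norm. All eigenvalues of $\sigma$ on this subspace exceed one in modulus, so
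\begin{equation}\label{eq:Growth}
 \|\sigma^k\eta\|_*\geq c_0\rho_0^k\|\eta\|_*
\end{equation}
with constants $c_0>0$ and $\rho_0>1$. In particular, zero is the only tempered element of $\mcl E$.

\begin{lem}[Explosive part]\label{lem:Split}
Let $R$ be real of degree $\ell$ with invertible leading coefficient. Let $R(\sigma)x=g$ and $\bar x_0=0$, where $g$ is real and tempered. Then $x=\eta+s$ for a unique real $\eta\in\mcl B(R)$ and a tempered $s$. The map $g\mapsto\eta$ is linear. For each $n$, it maps the sequences supported in $[n,n+ell_0]$, $ell_0\coloneqq\ell-1$, onto the real elements of $\mcl B(R)$.
\end{lem}
\begin{proof}
The windows obey $\bar x_{k+1}=A\bar x_k+Eg_k$ with a block companion matrix $A$. Let $A_+$ and $E_+$ be the components in the spectral subspace of $A$ for $|\lambda|>1$. The component of $\bar x_k$ in this subspace is
\[
 A_+^k\zeta-\sum_{j\geq k}A_+^{k-1-j}E_+g_j,\qquad \zeta\coloneqq\sum_{j\geq0}A_+^{-1-j}E_+g_j.
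\]
The sum over $j\geq k$ is tempered, and so is the complementary component of $\bar x_k$. Take $\eta_k$ to be the first block of $A_+^k\zeta$. Uniqueness follows from~\eqref{eq:Growth}. Finally, $\bar g_n$ can steer $\bar x_n=0$ to any $\bar x_{n+\ell}$. Hence $x$ can be made to agree with any real element of $\mcl B(R)$ from time $n+\ell$ on.
\end{proof}

The sequences $u$ and $v$ are almost surely (a.s.) tempered. Thus the output has an explosive part $\eta\in\mcl B(P)$.

\subsection{Systems compatible with the record}
For $\theta'\in\Theta$, consider the residual $v'\coloneqq P'(\sigma)y-Q'(\sigma)u$. Put $z'_k=(u_k,v'_k)$ in case (W) and $z'_k=v'_k$ in case (F). We say that $\theta'$ is \emph{white} if, for all $j\in\N$,
\[
 \Gamma_{\tau,j}(\theta')\coloneqq\Big\|\frac1\tau\sum_{k<\tau}z'_{k+j}z_k'^\top-\delta_{j0}I\Big\|\to0\quad\text{as }\tau\to\infty.
\]
Moreover, define the polynomial matrix
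\[
 \Psi_P(\lambda)\coloneqq\lambda^\ell P(1/\lambda)^\top P(\lambda).
\]

\begin{lem}[White residuals]\label{lem:White}
Let Assumptions~\ref{ass:Dist} and~\ref{ass:Input} hold. Almost surely, $\theta$ is white and every white $\theta'$ satisfies $\Psi_{P'}=\Psi_P$ and $\eta\in\mcl B(P')$. In case (W), it also satisfies $Q'=P'P^{-1}Q$.
\end{lem}
\begin{proof}
The strong law of large numbers shows that $\theta$ is white a.s. The rest of the argument is deterministic. Let $\Delta=\det P$, $R_v=P'\adj P$, and $R_u=R_vQ-\Delta Q'$. Then
\begin{equation}\label{eq:FIR}
 \Delta(\sigma)v'=R_v(\sigma)v+R_u(\sigma)u.
\end{equation}
If $\theta'$ is white and $R_1,R_2$ are polynomial matrices, the limiting empirical correlations of $R_1(\sigma)z'$ and $R_2(\sigma)z'$ are the coefficients of $R_1(\lambda)R_2(1/\lambda)^\top$. The same holds for $\theta$.

In case (W), correlating~\eqref{eq:FIR} with $u$ gives $R_u=0$, i.e., $Q'=P'P^{-1}Q$. In case (F), $R_u(\sigma)u$ has finite support. In both cases, the autocorrelations of~\eqref{eq:FIR} give
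\[
 \Delta(\lambda)\Delta(1/\lambda)I=R_v(\lambda)R_v(1/\lambda)^\top.
\]
Hence $H\coloneqq P'P^{-1}$ satisfies $H(1/\lambda)^\top=H(\lambda)^{-1}$, which is equivalent to $\Psi_{P'}=\Psi_P$.

Whiteness also implies that $v'$ is tempered. With $y=\eta+s$, the sequence $P'(\sigma)\eta=v'+Q'(\sigma)u-P'(\sigma)s$ is a tempered element of $\mcl E$, and therefore zero.
\end{proof}

Let $\mcl F(P)$ be the set of real monic $P'$ of degree $\ell$ with $\Psi_{P'}=\Psi_P$. For a real $\eta\in\mcl B(P)$, let $f_\eta$ be the monic scalar polynomial of least degree with $f_\eta(\sigma)\eta=0$, and define
\[
 \mcl F(P,\eta)\coloneqq\big\{P'\in\mcl F(P):\eta\in\mcl B(P')\subseteq\ker f_\eta(\sigma)\big\}.
\]

\begin{lem}[Dimension of the ambiguity]\label{lem:Dim}
Both sets are semialgebraic, and
\[
 \dim\mcl F(P)\leq\ell\lfloor p^2/4\rfloor,\qquad \dim\mcl F(P,\eta)\leq D.
\]
\end{lem}
\begin{proof}
\emph{Step 1: $\mcl B(P')$ determines $P'$.} Let $P',P''\in\mcl F(P)$ with $\mcl B(P')\subseteq\mcl B(P'')$, and put $H=P''P'^{-1}$. For $|\lambda_0|>1$ and $c\in\C^p$, the sequence $\Res_{\lambda_0}\lambda^kP'(\lambda)^{-1}c$ lies in $\mcl B(P')$. Applying $P''(\sigma)$ gives $\Res_{\lambda_0}\lambda^kH(\lambda)c=0$ for all $k$, so $H$ has no pole at $\lambda_0$. On the unit circle $H$ is unitary and thus has no pole either. Consequently, $H=I+\sum_{j\geq1}H_j\lambda^{-j}$ on $|\lambda|\geq1$. Parseval's identity gives $p=p+\sum_j\|H_j\|_F^2$, so $P''=P'$.

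\emph{Step 2: Reduction to invariant subspaces.} Let $\mcl M=\mcl B(\Psi_P)$. We have $\det\Psi_P=\lambda^{\ell p}\det P(1/\lambda)\det P(\lambda)$. Each root of $\det P$ thus contributes at most one root in $|\lambda|>1$, and $\dim\mcl M\leq\ell p$. For $P'\in\mcl F(P)$, the space $\mcl B(P')$ is the kernel of $P'(\sigma)$ on $\mcl M$. Hence both sets are semialgebraic, and $P'\mapsto\mcl B(P')$ is a semialgebraic injection into the shift-invariant subspaces of $\mcl M$.

Each $\mcl B(P')$ is the direct sum of its components in the generalized eigenspaces of $\sigma$, and it is closed under conjugation. For real eigenvalues we therefore work over $\R$. From each non-real conjugate pair we take one eigenvalue and work over $\C$.

\emph{Step 3: Counting at one eigenvalue.} Let $\lambda_0$ be a root of $f_\eta$ of multiplicity $\nu$. Put $L=\sigma-\lambda_0$ and $M=\mcl M\cap\ker L^\nu$. The component $\eta^0\in M$ of $\eta$ satisfies $L^{\nu-1}\eta^0\neq0$. Let $\mcl K_j$ be the set of $L$-invariant subspaces of $L^jM$ that contain $L^j\eta^0$. For $P'\in\mcl F(P,\eta)$, the component of $\mcl B(P')$ at $\lambda_0$ belongs to $\mcl K_0$, and there are no components outside the roots of $f_\eta$.

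The set $\mcl K_\nu$ is a single point. For $j<\nu$, the map $K\mapsto LK$ sends $\mcl K_j$ into $\mcl K_{j+1}$. Every $K$ in the fiber over $K'$ satisfies
\begin{equation}\label{eq:Sandwich}
 K'+\spn\{L^j\eta^0\}\subseteq K\subseteq L^jM\cap L^{-1}K'.
\end{equation}
The right-hand side has dimension $\dim K'+\kappa_j$, where
\[
 \kappa_j\coloneqq\dim(L^jM\cap\ker L)\leq p,\qquad \sum_{j<\nu}\kappa_j=\dim M.
\]
The left-hand side has dimension $\dim K'+1$, because $L^{\nu-1-j}$ annihilates $K'$ but not $L^j\eta^0$. Thus the fiber embeds into the set of subspaces of a space of dimension $\kappa_j-1$. This set has dimension $\max_i i(\kappa_j-1-i)=h(\kappa_j)$. The function $h$ is convex on $\N$ with $h(0)=0$, so
\[
 \dim\mcl K_0\leq\sum_{j<\nu}h(\kappa_j)\leq\frac{h(p)}{p}\dim M.
\]
For a non-real pair, the real dimension is twice this bound, and the pair also contributes at least $2\dim M$ to $\dim\mcl M$. Summing over the roots gives $\dim\mcl F(P,\eta)\leq\ell h(p)$.

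For $\mcl F(P)$, apply the same count to the full generalized eigenspaces of $\mcl M$ and omit $\eta^0$. This replaces $h(\kappa_j)$ by $\lfloor\kappa_j^2/4\rfloor$, which is again convex and vanishes at zero.
\end{proof}

\subsection{Sufficient disturbance data}

\begin{thm}[Upper bound]\label{thm:Upper}
Let Assumptions~\ref{ass:Dist} and~\ref{ass:Input} hold. There are readings, chosen independently of the outputs, and estimates $\hat\theta_T$, computed from these readings and $(u,y)_{[0,T]}$, such that $\hat\theta_T\to\theta$ a.s.
\begin{enumerate}[label=(\roman*)]
\item for all $\theta\in\Theta$ in case (W), using $D+1$ readings;
\item for all $\theta\in\Theta$ in case (F), using $D+1+\ell mp$ readings;
\item for all controllable $\theta$ in case (W), using no readings.
\end{enumerate}
\end{thm}
\begin{proof}
Let $d(P')$ be the degree of the minimal polynomial of $\sigma$ on $\mcl B(P')$. We call $\theta'$ \emph{admissible} if it is white, satisfies $d(P')\leq\deg f_\eta$, and its residual reproduces the readings. We show that a.s.\ $\theta$ is the only admissible parameter, and then we approximate it from finite data.

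\emph{Step 1: $\theta$ is admissible.} Fix $n$ and condition on $u$. The vector $y_{[\ell,n+\ell-1]}$ is an invertible affine function of $v_{[0,n-1]}$. Given all other disturbances, $\eta$ is a surjective affine function of $\bar v_n$ by Lemma~\ref{lem:Split}. Hence $(y_{[\ell,n+\ell-1]},\eta)$ has a joint density, where $\eta$ ranges over the real elements of $\mcl B(P)$. The elements with $\deg f_\eta<d(P)$ lie in finitely many proper subspaces. Thus $\deg f_\eta=d(P)$ a.s., and $\theta$ is admissible.

\emph{Step 2: No other parameter is admissible.} Let $\theta'$ be admissible. By Lemma~\ref{lem:White}, $\eta\in\mcl B(P')$, so $f_\eta$ divides the minimal polynomial of $\sigma$ on $\mcl B(P')$. The degree condition forces equality, and therefore $P'\in\mcl F(P,\eta)$.

For (i) and (ii), read $c_j^\top v_{k_j}$ for $j=1,\dots,D+1$. Here the $c_j$ are independent $\mcl N(0,I)$ vectors and $k_j=k_0+j\ell$, with $k_0=0$ in case (W) and $k_0=T_0$ in case (F). Condition on $(u,\eta)$. This fixes $\mcl F(P,\eta)$, while $(c_j,\bar y_{k_j})_j$ has a joint density by Step~1. The $j$-th reading is reproduced if and only if
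\begin{equation}\label{eq:Reading}
 c_j^\top\big((\hat A'-\hat A)\bar y_{k_j}+(\hat B'-\hat B)\bar u_{k_j}\big)=0.
\end{equation}
The input term vanishes in case (F). In case (W), it is a semialgebraic function of $P'$ by Lemma~\ref{lem:White}. For fixed $P'\neq P$, \eqref{eq:Reading} is a nontrivial polynomial equation in $(c_j,\bar y_{k_j})\in\R^{p+\ell p}$. By Lemma~\ref{lem:Dim}, the tuples that solve all $D+1$ equations for some $P'\neq P$ form a set of dimension at most
\[
 D+(D+1)(p+\ell p-1)<(D+1)(p+\ell p).
\]
This is a null set, so $P'=P$ a.s. In case (W), $Q'=Q$ follows. In case (F), we additionally read all $p$ entries of $v_k$ at $\ell m$ instants with linearly independent $\bar u_k$, which forces $\hat B'=\hat B$.

For (iii), controllability yields polynomial matrices with $PR_1+QR_2=I$. For a white $\theta'$, the matrix $P'P^{-1}=P'R_1+Q'R_2$ is then a polynomial that tends to $I$ at infinity. Hence $\theta'=\theta$.

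\emph{Step 3: Estimating $\deg f_\eta$.} Let $\hat d_T$ be the least $d\leq\ell p$ for which a real polynomial $f$ of degree at most $d$, with coefficient vector of norm one, satisfies
\[
 \max_{k\leq T-d}\|(f(\sigma)y)_k\|\leq\exp(\sqrt T).
\]
Put $\hat d_T=\ell p$ if there is none. A multiple of $f_\eta$ passes this test for large $T$, since $f_\eta(\sigma)y$ is tempered. For $d<\deg f_\eta$, the norm $\|f(\sigma)\eta\|_*$ is bounded away from zero over all such $f$. By~\eqref{eq:Growth}, they all fail for large $T$. Thus $\hat d_T=\deg f_\eta$ eventually.

\emph{Step 4: The estimator.} The statistic
\[
 \Gamma_\tau(\theta')\coloneqq\sum_{j=0}^{\tau}2^{-j}\min\{1,\Gamma_{\tau,j}(\theta')\}
\]
is continuous in $\theta'$, and it tends to zero if and only if $\theta'$ is white. At the true parameter, the distribution of the sequence $(\Gamma_\tau(\theta))_\tau$ is known. Choose increasing $\tau_i$ such that $\prob[\sup_{\tau\geq\tau_i}\Gamma_\tau(\theta)>1/i]\leq2^{-i}$. Set $\varepsilon_\tau=1/i$ for $\tau_i\leq\tau<\tau_{i+1}$, and $\varepsilon_\tau=1$ for $\tau<\tau_1$. By the Borel--Cantelli lemma, $\sup_\tau\Gamma_\tau(\theta)/\varepsilon_\tau<\infty$ a.s.

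Let $T$ be large enough to cover the readings. Define $\mcl C_{T,n}$ as the set of $\theta'$ that reproduce the readings and satisfy
\[
 \|\theta'\|\leq n,\quad d(P')\leq\hat d_T,\quad \Gamma_\tau(\theta')\leq n\varepsilon_\tau
\]
for all $\tau\geq1$ with $2\tau+\ell\leq T$. This set is compact. Indeed, let $A'$ be the companion matrix of $P'$. Then $d(P')\leq d$ holds if and only if $f_1(A')f_2(A')=0$ for a monic $f_1$ of degree $d$ with roots in $|\lambda|\leq\|A'\|$ and a monic $f_2$ of degree $\ell p$ with roots in $|\lambda|\leq1$. This condition is preserved under limits.

Let $\hat\theta_T$ be the lexicographically smallest element of $\mcl C_{T,n_T}$, where $n_T$ is the least integer for which this set is nonempty. If there is none, put $\hat\theta_T=0$. For large $T$, the sets decrease in $T$, and one fixed $n$ gives sets containing $\theta$. Hence $n_T$ is eventually equal to a constant $n$. The decreasing compact sets $\mcl C_{T,n}$ have a nonempty intersection that consists of admissible parameters. This intersection is $\{\theta\}$, so $\hat\theta_T\to\theta$.
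\end{proof}

A sensor may deliver the whole vector $v_k$ at once. The number of required instants is then smaller by a factor of about $p$.

\begin{cor}[Whole disturbance vectors]\label{cor:Vectors}
Theorem~\ref{thm:Upper}(i) remains true if the readings are replaced by measurements of $v_k$ at $n=\lfloor\ell(p-1)/4\rfloor+p$ instants.
\end{cor}
\begin{proof}
Measure $v_{j\ell}$ for $j=1,\dots,n$. If $\hat A'-\hat A$ has rank $r\geq1$, each instant imposes $r$ independent affine equations on $\bar y_{j\ell}$. As in Step~2 above, it suffices to show that the $P'\in\mcl F(P,\eta)$ of this rank form a set of dimension less than $nr$. For $r=p$, this follows from $D<np$.

For $r<p$, fix the column space of $\hat A'-\hat A$, which takes $r(p-r)$ parameters, and an orthonormal basis $O\in\R^{p\times r}$ of it. Put $P_1=O^\top P$ and $P_1'=O^\top P'$. Since $(I-OO^\top)(P'-P)=0$, the identity $\Psi_{P'}=\Psi_P$ becomes
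\[
 P_1'(1/\lambda)^\top P_1'(\lambda)=P_1(1/\lambda)^\top P_1(\lambda).
\]
Multiplying by $O^\top$ from the left shows that the monic $r\times r$ matrix $P_1'O$ determines $P_1'$ and hence $P'$. Multiplying also by $O$ from the right gives $P_1'O\in\mcl F(P_1O)$. By Lemma~\ref{lem:Dim}, the dimension is at most $r(p-r)+\ell r^2/4<nr$.
\end{proof}

\subsection{Systems with a common spectrum}\label{sec:Family}
Fix distinct real numbers $\rho_1,\dots,\rho_\ell$ with $|\rho_i|>1$, and subspaces $K_1,\dots,K_\ell$ of $\R^p$. Recursively, let $\Pi_i$ be the orthogonal projector onto $(F_{i-1}\cdots F_1)(\rho_i)K_i$, and set
\begin{align*}
 F_i(\lambda)&=(\lambda-\rho_i)\Pi_i+(\rho_i\lambda-1)(I-\Pi_i),\\
 F&=F_\ell\cdots F_1,\qquad \pi(\lambda)=\prod\nolimits_{i}(\rho_i\lambda-1).
\end{align*}
The matrix $F_j(\rho_i)$ is invertible for $j\neq i$. Hence $\ker F(\rho_i)=K_i$, and $F^{-1}$ has at most a simple pole at $\rho_i$, whose residue $C_i$ has range $K_i$. The roots of $\det F$ are the $\rho_i$, with multiplicity $\dim K_i$, and the $1/\rho_i$, with multiplicity $p-\dim K_i$. The leading coefficient $\Lambda$ of $F$ satisfies
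\begin{equation}\label{eq:Det}
 \det\Lambda=\prod\nolimits_i\rho_i^{\,p-\dim K_i}\neq0.
\end{equation}
The next lemma shows that an infinite trajectory carries no more information about the $K_i$ than one random vector from each.

\begin{lem}[Information in the record]\label{lem:Sufficient}
Let $F(\sigma)x=w+g$ and $\bar x_0=0$, where $w$ is standard white noise and $g$ is deterministic with finite support. There is a linear map $\mcl X$, depending only on $\rho_1,\dots,\rho_\ell$, such that $x=\mcl X(a,e)$ a.s., where
\begin{enumerate}[label=(\roman*)]
\item $a=(a_1,\dots,a_\ell)$ is a nondegenerate Gaussian vector in $K_1\times\dots\times K_\ell$;
\item $e$ is standard white noise plus a deterministic sequence of finite support, which is zero if $g=0$;
\item $a$ and $e$ are independent.
\end{enumerate}
\end{lem}
\begin{proof}
By counting dimensions, $\mcl B(F)$ is spanned by the sequences $(\rho_i^kc)_k$ with $c\in K_i$. Lemma~\ref{lem:Split} thus gives $a_i\in K_i$ and a tempered $s$, from which we define $e$:
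\begin{equation}\label{eq:Representation}
 x_k=\sum\nolimits_i\rho_i^ka_i+s_k,\qquad e\coloneqq\pi(\sigma)s.
\end{equation}
Since $\bar x_0=0$, the vector $a$ determines $\bar s_0$, and then $e$ determines $s$ recursively. This defines $\mcl X$.

The matrix $U\coloneqq\pi F^{-1}$ is a product of the factors
\[
 \frac{\rho_i\lambda-1}{\lambda-\rho_i}\,\Pi_i+I-\Pi_i.
\]
Therefore $U(\lambda)=\sum_{j\geq0}U_j\lambda^j$ with exponentially decaying $U_j$, and
\begin{equation}\label{eq:Allpass}
 U(\lambda)U(1/\lambda)^\top=I.
\end{equation}
The series $U(\sigma)$ acts on tempered sequences. Applying it to $F(\sigma)s=w+g$ yields $e=U(\sigma)w+U(\sigma)g$. The first term is standard white noise by~\eqref{eq:Allpass}, and the second has finite support. This proves (ii).

Write $\tilde x(\lambda)=\sum_kx_k\lambda^{-k-1}$, and likewise for other sequences. From $\bar x_0=0$ we get $F\tilde x=\tilde w+\tilde g$ for large $|\lambda|$. By~\eqref{eq:Representation}, $\tilde x=\sum_ia_i/(\lambda-\rho_i)+\tilde s$, where $\tilde s$, $\tilde w$, and $\tilde g$ are analytic in $|\lambda|>1$. Taking residues gives
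\begin{equation}\label{eq:Amplitude}
 a_i=C_i\big(\tilde w(\rho_i)+\tilde g(\rho_i)\big).
\end{equation}
The scalar sequences $(\rho_i^{-k-1})_k$ are linearly independent, so the $\tilde w(\rho_i)$ are jointly Gaussian and nondegenerate. This proves (i).

Finally, $a$ and $e$ are jointly Gaussian with
\[
 \operatorname{Cov}(e_k,a_i)=\rho_i^{-k-1}U(1/\rho_i)C_i^\top.
\]
The residue of~\eqref{eq:Allpass} at $\rho_i$ is $\pi(\rho_i)C_iU(1/\rho_i)^\top=0$. Since $\pi(\rho_i)\neq0$, the covariance vanishes, and (iii) follows.
\end{proof}

\subsection{Necessary disturbance data}
Queries may depend on earlier answers in an arbitrary measurable way. We therefore need a dimension argument that allows for adaptivity.

\begin{lem}[Adaptive queries]\label{lem:Queries}
Let $\mcl Z$ be a semialgebraic set of dimension at most $n$, and let $\mcl A\subseteq\mcl Z$ be Borel. Suppose that a deterministic rule evaluates $q<n$ semialgebraic functions $\mcl Z\to\R$ in turn, each selected from the preceding values. If distinct points of $\mcl A$ yield distinct lists of values, then $\mcl A$ has $n$-dimensional Hausdorff measure zero.
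\end{lem}
\begin{proof}
We use induction on $q$. For $q=0$, the set $\mcl A$ has at most one point and $n\geq1$. Otherwise, let $\varphi$ be the first function. Up to a set of dimension less than $n$, $\mcl Z$ is a finite union of $n$-dimensional semialgebraic $C^1$ manifolds on each of which $\varphi$ is either constant or a $C^1$ submersion. On a piece of the first kind, the induction hypothesis applies with $q-1<n$. On a piece of the second kind, it applies to every level set of $\varphi$ with $q-1<n-1$. Fubini's theorem, in charts that have $\varphi$ as a coordinate, completes the proof.
\end{proof}

\begin{thm}[Lower bound]\label{thm:Lower}
Let $v$ be standard white noise and let $\bar\rho>1$.
\begin{enumerate}[label=(\roman*)]
\item In case (W), a scheme with $q$ queries that is consistent on all systems of spectral radius at most $\bar\rho$ has
\[
 q\geq D+1-p(p+1)/2.
\]
\item In case (F) with $m\geq p/2$, a scheme with $q$ queries that is consistent on the controllable systems of spectral radius at most $\bar\rho$ has
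\[
 q\geq \ell mp+D+1-p(p+1)/2.
\]
\end{enumerate}
\end{thm}
\begin{proof}
The idea is to simulate the entire record by finitely many additional queries.

\emph{Step 1: The family.} Choose distinct $\rho_i\in(1,\bar\rho]$ and put $r=\lceil p/2\rceil$, so that $(r-1)(p-r)=h(p)$. In Section~\ref{sec:Family}, take
\[
 K_i=\{(\alpha,X_i\alpha):\alpha\in\R^r\},\qquad X_i\in\R^{(p-r)\times r}.
\]
Let $\Lambda=OS$ be the polar decomposition, with $O$ orthogonal and $S$ positive definite. Then $P\coloneqq O^\top FS^{-1}$ is monic, and its spectral radius is at most $\bar\rho$.

For (i), put $\hat B=0$ and $\xi=(X_1,\dots,X_\ell)$. For (ii), include the entries of $\hat B$ in $\xi$. The dimension of $\xi$ is
\[
 n=\ell r(p-r)\quad\text{or}\quad n=\ell r(p-r)+\ell mp,
\]
respectively. The maps $\xi\mapsto\theta$ and $\xi\mapsto S$ are semialgebraic. The pair $(\theta,S)$ determines $\xi$, since $K_i=S^{-1}\ker P(\rho_i)$.

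Draw $\xi$ uniformly from $[0,1]^n$. In (ii), the system is a.s.\ controllable. Indeed, at each root of its determinant $P$ has corank at most $r\leq m$. For fixed $P$, the rank condition thus fails only on a proper algebraic set of matrices $\hat B$.

If a scheme is consistent, then $\hat\theta_T\to\theta$ in probability also for random $\xi$. Passing to an a.s.\ convergent subsequence gives a Borel function $\hat\theta$ of the record, the seed, and the answers such that
\begin{equation}\label{eq:Success}
 \prob[\hat\theta=\theta]=1.
\end{equation}

\emph{Step 2: The record.} The sequence $x=S^{-1}y$ solves
\[
 F(\sigma)x=Ov+OQ(\sigma)u.
\]
Given $\xi$, the first term is standard white noise. The second is zero in (i) and is deterministic with finite support in (ii). By Lemma~\ref{lem:Sufficient},
\begin{equation}\label{eq:Record}
 y=S\,\mcl X\big((\alpha_i,X_i\alpha_i)_{i=1}^{\ell},\,e\big),
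\end{equation}
where, given $\xi$, the vector $\alpha\in\R^{\ell r}$ has a density and is independent of $e$. The law of $e$ differs from the law $\gamma$ of standard white noise by a shift of finitely many coordinates. The input and the seed are independent of $(\xi,\alpha,e)$. Hence the joint law of $(\xi,\alpha,e,u,\text{seed})$ is absolutely continuous with respect to the product of Lebesgue measure in $(\xi,\alpha)$, $\gamma$, and the law of $(u,\text{seed})$.

\emph{Step 3: Counting.} Fix $(\alpha,e,u,\text{seed})$, and let $\mcl A$ be the Borel set of $\xi$ for which the scheme, applied to~\eqref{eq:Record}, returns $\hat\theta=\theta(\xi)$. By~\eqref{eq:Det}, $\det S$ does not depend on $\xi$. Since $S$ is positive definite, its last diagonal entry is determined by its other $p(p+1)/2-1$ upper triangular entries. These entries and the $\ell(p-r)$ entries of the vectors $X_i\alpha_i$ determine the record. Once they are evaluated, the queries of the scheme are $q$ adaptively selected semialgebraic functions of $\xi$.

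The resulting list of values determines $(\hat\theta,S)$. It therefore separates the points of $\mcl A$. If
\[
 q+\ell(p-r)+p(p+1)/2-1<n,
\]
then $\mcl A$ is a null set by Lemma~\ref{lem:Queries}. Step~2 and Fubini's theorem then give $\prob[\hat\theta=\theta]=0$, which contradicts~\eqref{eq:Success}. The reverse inequality is the claim, because $\ell r(p-r)-\ell(p-r)=D$.
\end{proof}

\begin{table*}[t]
\caption{Number of scalar disturbance values for Gaussian disturbances and unrestricted stability, with $D=\ell\lfloor(p-1)^2/4\rfloor$.}
\label{tab:Comparison}
\centering
\begin{tabular*}{\textwidth}{@{\extracolsep{\fill}}llcc}
\toprule
Setting & Guarantee & Necessary & Sufficient\\
\midrule
Rank assumption of \citet{ou25} & exact, finite data & $\ell p^2+(\ell+N)mp$ & --\\
Input (W), all systems & consistent & $D+1-p(p+1)/2$ & $D+1$\\
Input (F), controllable systems, $m\geq p/2$ & consistent & $\ell mp+D+1-p(p+1)/2$ & $\ell mp+D+1$\\
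Input (W), controllable systems & consistent & $0$ & $0$\\
\bottomrule
\end{tabular*}
\end{table*}

Table~\ref{tab:Comparison} collects the bounds. The rank assumption of \citet{ou25} requires at least $\ell p+(\ell+N)m$ undisturbed steps, each of which fixes $p$ disturbance values. In return, it gives exact predictions from finite data.

\begin{rem}[A factor of four]
Consider Gaussian disturbances, input (W), and all systems. Since $h(p)\geq p(p-2)/4$, Theorem~\ref{thm:Lower} and Corollary~\ref{cor:Vectors} place the least number of measured disturbance vectors between
\[
 \frac{\ell(p-2)}4-\frac{p+1}2\qquad\text{and}\qquad\frac{\ell(p-1)}4+p.
\]
The lower bound also applies to the total length of separate undisturbed runs from chosen initial windows. Determining $\hat A$ by linear algebra alone takes $\ell p$ vectors. For large $\ell$ and $p$, an infinite record and a known distribution thus save a factor of about four, and no more.
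\end{rem}

\begin{rem}[Scope]
The systems in the proof of Theorem~\ref{thm:Lower} may be arbitrarily mildly unstable. For $p\geq3$ they have repeated unstable roots, so the bounds describe the worst case and not a generic system. In case (W) they are uncontrollable, which is unavoidable by Theorem~\ref{thm:Upper}(iii). The lower bounds use Gaussianity and a single disturbed trajectory. We make no claim on the computational cost or the convergence rate of the estimator in Theorem~\ref{thm:Upper}.
\end{rem}

\section{Analytical example}\label{sec:Example}
Theorem~\ref{thm:Lower}(i) is void for small lags because the proof reveals $S$. We now give a family of lag two in which $S$ is constant. Throughout this section, $v$ is standard white noise. For $\rho>1$ and $b=\rho-1/\rho$, consider
\begin{equation}\label{eq:Example}
 y_{k+2}=bJy_{k+1}+y_k+Bu_{k+1}+v_k,
\end{equation}
where $J=2\Pi-I$ and $\Pi$ is an orthogonal projector of rank $r$ with $1\leq r\leq p-1$.

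Let $B=0$ for now. In Section~\ref{sec:Family}, choose $\rho_1=\rho$, $\rho_2=-\rho$, $K_1=\operatorname{im}\Pi$, and $K_2=\ker\Pi$. Then $\Pi_1=\Pi$, $\Pi_2=I-\Pi$, and
\[
 F(\lambda)=-\rho J\big((\lambda^2-1)I-b\lambda J\big),\qquad \pi(\lambda)=1-\rho^2\lambda^2.
\]
Hence Lemma~\ref{lem:Sufficient} applies with $x=y/\rho$, $w=-Jv$, and $g=0$. The residues are $C_i=-\Pi_i/(\rho^2+1)$. By~\eqref{eq:Amplitude}, $a_1$ and $a_2$ are independent, centered, isotropic Gaussian vectors in $K_1$ and $K_2$, with a common variance $c_\rho^2$ per dimension.

Suppose that $J=G\diag(I_r,-I_{p-r})G^\top$, where $G$ is a uniformly distributed orthogonal matrix with columns $G_1,\dots,G_p$. By rotation invariance within $K_1$ and $K_2$, we may realize the joint law of $(J,a,e)$ by
\begin{equation}\label{eq:Polar}
 a_1=c_\rho\chi_rG_1,\qquad a_2=c_\rho\chi'_{p-r}G_p.
\end{equation}
Here $\chi_r$ and $\chi'_{p-r}$ are chi variables with the indicated degrees of freedom, and $\chi_r$, $\chi'_{p-r}$, $G$, and $e$ are independent.

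\subsection{Disturbance data for small lags}

\begin{exmp}[Three outputs]\label{ex:Three}
Let $p=3$, $\rho=2$, and $B=0$, so that
\[
 y_{k+2}=\tfrac32\,G\diag(1,\pm1,-1)\,G^\top y_{k+1}+y_k+v_k.
\]
Let both signs be equally likely. The sign decides whether $2$ or $-2$ is a double root. By~\eqref{eq:Polar}, it affects the law of $(a,e)$ only through $\|a_1\|$ and $\|a_2\|$, and the likelihood ratio is $\|a_1\|/\|a_2\|$. Therefore, every test of the sign based on the infinite record errs with probability at least
\[
 \prob[\chi_2<\chi'_1]=1-1/\sqrt2\approx0.29.
\]
The equality holds because one coordinate of a uniform point on the sphere in $\R^3$ is uniform on $[-1,1]$.
\end{exmp}

\begin{cor}[Order of the data requirement]\label{cor:Order}
Let $\ell\geq2$ and $p\geq3$. In case (W), the least number $q^\star$ of queries of a scheme that is consistent on $\Theta$ satisfies $q^\star\geq\max\{1,h(p-1)\}$ and
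\[
 \ell p^2/96\leq q^\star\leq\ell p^2/4.
\]
\end{cor}
\begin{proof}
Multiplying $P$ by $\lambda^{\ell-2}$ only delays the output, so we may use~\eqref{eq:Example} with $B=0$. For $p=3$, Example~\ref{ex:Three} gives $q^\star\geq1$.

For $p\geq4$, let $r=\lceil p/2\rceil$ and let $K_1$ be the graph of a matrix $X$ drawn uniformly from $[0,1]^{(p-r)\times r}$. Then
\[
 a_1=(\alpha_1,X\alpha_1),\qquad a_2=(-X^\top\alpha_2,\alpha_2),
\]
where $(\alpha_1,\alpha_2)$ has a density given $X$. For fixed $e$ and nonzero $\alpha_1,\alpha_2$, the output is determined by the $p$ entries of $X\alpha_1$ and $X^\top\alpha_2$. One of them is redundant, because $\alpha_2^\top(X\alpha_1)=\alpha_1^\top(X^\top\alpha_2)$. The proof of Theorem~\ref{thm:Lower} now gives
\[
 q^\star\geq r(p-r)-(p-1)=h(p-1)\geq1.
\]
For $p\geq3$, we have $h(p)\geq p^2/9$, $\max\{1,h(p-1)\}\geq p^2/16$, and $p(p+1)/2\leq2p^2/3$. The second inequality settles $\ell\leq6$. For $\ell\geq7$, Theorem~\ref{thm:Lower} gives $q^\star\geq(\ell-6)p^2/9\geq\ell p^2/63$. The upper bound follows from Theorem~\ref{thm:Upper} and $D+1\leq\ell p^2/4$.
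\end{proof}

\subsection{Accuracy of disturbance estimates}
We finally turn to estimation without any disturbance data. We allow every causal input policy, i.e., $u_k$ may be any Borel function of $y_{[0,k]}$ and an independent seed. This includes white inputs and repeated data-based redesign of a feedback gain.

\begin{thm}[Disturbance estimation]\label{thm:Estimation}
Let $p\geq4$ be even, $m\geq p/2$, $\rho>1$, and $\beta>0$. Let $\Theta_{\rho,\beta}$ be the class of controllable systems~\eqref{eq:Example} with $r=p/2$ and $\|B\|\leq\beta$. For every $k\in\N$, every finite $T\geq k+2$, every causal input policy, and every Borel estimator $\hat v_k$ based on $y_{[0,T]}$ and the seed,
\[
 \sup_{\theta\in\Theta_{\rho,\beta}}\mean\|\hat v_k-v_k\|^2\geq(p-2)\,\frac{\rho^2-1}{\rho^2+1}\,\big(1-\rho^{-2k}\big).
\]
\end{thm}
\begin{proof}
First let $B=0$, and draw $J$ as in~\eqref{eq:Polar}. The seed is then independent of $(J,y)$, and the estimator is a function of $(a,e)$ and the seed. Let $\Pi_\perp$ be the orthogonal projector onto $\spn\{a_1,a_2\}^\perp$. We have
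\[
 v_k=\big(y_{k+2}-y_k-bJ(I-\Pi_\perp)y_{k+1}\big)-bJ\Pi_\perp y_{k+1}.
\]
The bracket is a function of $(a,e)$, since $Ja_1=a_1$ and $Ja_2=-a_2$. Exchanging the columns $G_2,\dots,G_{p/2}$ with $G_{p/2+1},\dots,G_{p-1}$ preserves the law of $G$, leaves $(a,e)$ unchanged, and changes the sign of $J\Pi_\perp$. Thus the last term has conditional mean zero given $(a,e)$. As $J$ is orthogonal, it follows that
\[
 \mean\|\hat v_k-v_k\|^2\geq b^2\,\mean\|\Pi_\perp y_{k+1}\|^2.
\]
By~\eqref{eq:Representation}, the sequence $y^\perp\coloneqq\Pi_\perp y=\rho\Pi_\perp s$ satisfies
\[
 y^\perp_{j+2}=\rho^{-2}y^\perp_j-\rho^{-1}\Pi_\perp e_j,\qquad y_0^\perp=y_1^\perp=0.
\]
The projector $\Pi_\perp$ has rank $p-2$ and is independent of $e$. Therefore,
\begin{align*}
 b^2\,\mean\|y^\perp_{k+1}\|^2&=(p-2)\,b^2\rho^{-2}\sum_{j=0}^{\lceil k/2\rceil-1}\rho^{-4j}\\
 &=(p-2)\,\frac{\rho^2-1}{\rho^2+1}\,\big(1-\rho^{-4\lceil k/2\rceil}\big),
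\end{align*}
which is at least the claimed bound.

Now let $B=\epsilon B_0$ with a fixed $B_0$ of rank $p/2$. For almost every $J$, both $\Pi B_0$ and $(I-\Pi)B_0$ have rank $p/2$. At each of the roots $\pm\rho$ and $\pm1/\rho$, the left kernel of $P$ is $K_1$ or $K_2$. Hence, for small $\epsilon>0$, the system lies in $\Theta_{\rho,\beta}$ a.s.

Given $J$ and the seed, the density of $y_{[2,T]}$ is the product of the standard Gaussian densities of
\[
 v_j=y_{j+2}-y_j-bJy_{j+1}-\epsilon B_0u_{j+1},\qquad 0\leq j\leq T-2.
\]
For fixed $J$, seed, and $y_{[0,T]}$, this density and the loss $\|\hat v_k-v_k\|^2$ are continuous in $\epsilon$. By Fatou's lemma, the lower limit as $\epsilon\downarrow0$ of the error averaged over $J$ is at least its value at $\epsilon=0$. The supremum over $\Theta_{\rho,\beta}$ dominates these averages.
\end{proof}

For $p=4$ and $\rho=2$, the bound tends to $1.2$ as $k\to\infty$, whereas $\hat v_k=0$ has error $4$. For $k\geq1$, the ratio of the bound to the error of $\hat v_k=0$ tends to one as $p$ and $\rho$ grow. The proof uses weakly actuated systems. It shows that controllability, bounded coefficients, and a known distribution do not by themselves imply an error bound that vanishes with the data length.

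\section{Conclusion}\label{sec:Conclusion}
We have studied how far the disturbance data in the stochastic fundamental lemma can be reduced when one disturbed trajectory of unlimited length is available. For all VARX systems with known Gaussian disturbances and Gaussian white inputs, each lag costs $\lfloor(p-1)^2/4\rfloor$ scalar measurements, up to an additive term that depends only on $p$. For controllable systems with $m\geq p/2$ and excitation of finite duration, the cost per lag increases by $mp$. The obstruction is that a trajectory displays only one direction of each unstable eigenspace, while the spectrum and the disturbance covariance do not fix the others. The same effect rules out vanishing uniform error bounds for disturbance estimation on a bounded class of controllable systems with no lower bound on the input gain. The exact additive term, the corresponding numbers for specific non-Gaussian distributions, and efficient estimators remain open.

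\end{document}
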